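# The Exact Limit of Accelerated Sketch-and-Project in Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Rebrova, Dereziński and Na (2026) showed that $\tau$ accelerated sketching steps bring the limiting covariance of an online Newton method within $O((1-\sqrt{\mu/\nu})^\tau)$ of optimal. We determine how far this rate can be improved. For ill-conditioned systems and large $\nu$, the exponent can be doubled and no more. Their solver already attains the doubled exponent, and no solver built from the same sketching steps does better uniformly in the dimension. In the same regime, the minimax relative squared error of the Newton direction converges to $\operatorname{sech}^2(\tau\sqrt{\mu/\nu})$. The lower bounds come from an exactly solvable example. For a $d\times d$ Wishart Hessian with $N$ degrees of freedom and Gaussian sketches of size $s$, the best convergence factor in the proportional limit is $(1-s/d)/(1-s/N)$, even among adaptive and randomized solvers.

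## 1 Introduction

Suppose a strongly convex risk $f(x)=\mathbb E[F(x;\xi)]$ on $\mathbb R^d$ is to be minimized from a stream of samples. For each sample, an online Newton method needs the solution of
$$B\Delta=-g,$$
where $B\succ0$ estimates the Hessian and $g$ is a stochastic gradient. Sketch-and-project (Gower and Richtárik, 2015) approximates $\Delta$ by $\tau$ random projections in a metric $E\succ0$. Its accelerated version, GAS (Gower et al., 2018; Dereziński et al., 2025), is governed by two parameters $\mu,\nu$ that go back to Tu et al. (2017). Its output $\hat\Delta$ satisfies
$$\mathbb E\|\hat\Delta-\Delta\|_E^2\le 2\big(1-\sqrt{\mu/\nu}\big)^\tau\|\Delta\|_E^2. \tag{1}$$

Du et al. (2026) turned this into a statistical guarantee. With GAS as the inner solver, the averaged Newton iterates are asymptotically normal. Their covariance $\Xi$ exceeds the optimal covariance $\Omega$ by
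$$\|\Xi-\Omega\|/\|\Omega\|=O\big((1-\sqrt{\mu/\nu})^\tau\big), \tag{2}$$
where the constant grows with $d$. The exponent fixes how many sketches each digit of efficiency costs. We ask whether it is the true exponent of GAS, and whether another solver can beat it.

• **Our contributions.**

**(a) The exponent can be doubled.** As $\mu\nu\to0$, GAS with its usual parameters satisfies both bounds with the factor $1-(2-o(1))\sqrt{\mu/\nu}$ and with dimension-free prefactors (Theorem 1).

**(b) It cannot be more than doubled.** For every $\nu>3$, no solver has a dimension-free factor below $(1-\sqrt{\mu/(\nu-2)})^2$ in (1), and no linear solver has one in (2) (Theorem 4). This follows from the exact optimal rate for Wishart Hessians, which we find at all aspect ratios (Theorem 3).

**(c) The minimax error curve has a closed form.** If $\nu\to\infty$, $\mu\nu\to0$ and $\tau\sqrt{\mu/\nu}\to T$, the minimax relative squared error tends to $\operatorname{sech}^2T$ (Theorem 5). Bound (1) gives $2e^{-T}$. An explicit momentum method attains the limit (Theorem 2).

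The lower bounds rest on one observation. Each sketch injects noise, and the solver feeds this noise into later queries through a strictly triangular matrix. A determinant identity for that matrix limits how much noise can be removed afterwards. It also limits the degree of the polynomial filter that the solver can effectively apply, to about $\tau/\nu$.

• **Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M^2=x^\top Mx$, and $\preceq$ for the Loewner order. Throughout, $1\le\nu\le1/\mu$ and $h=\sqrt{\mu/\nu}$.

## 2 Sketch-and-Project Solvers for Newton Systems

A sketching step at a *query* $y$ draws a fresh copy of a random matrix $S\in\mathbb R^{d\times s}$ and returns the *answer*
$$\omega=E^{-1}BS(S^\top BE^{-1}BS)^\dagger S^\top(By+g).$$
Equivalently, $E^{1/2}\omega=PE^{1/2}(y-\Delta)$, where $P$ is the orthogonal projection onto the range of $E^{-1/2}BS$. Put $Z=\mathbb EP$. The class $\mathcal I(\mu,\nu)$ consists of all systems, metrics and sketching distributions, in any dimension, with
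$$Z\succeq\mu I,\qquad \mathbb E[PZ^{-1}P]\preceq\nu Z. \tag{3}$$

A $\tau$-step solver makes $\tau$ queries and then outputs $\hat\Delta$. We allow two kinds.

- In a **black-box solver**, each query and the output are arbitrary measurable functions of the earlier answers and of internal randomness.
- In a **span solver**, each query and the output are linear combinations of the earlier answers. The coefficients may depend on the whole instance and on all sketches, including future ones.

A span solver is **linear** if its coefficients do not depend on $g$. Taking the infimum over solvers of both kinds, define
$$\mathcal E_\tau(\mu,\nu)=\inf_{\text{solvers}}\ \sup_{\mathcal I(\mu,\nu)}\ \mathbb E\|\hat\Delta-\Delta\|_E^2\big/\|\Delta\|_E^2 .$$

• **Efficiency loss.** A linear solver has $E^{1/2}\hat\Delta=AE^{1/2}\Delta$ for a random matrix $A$. Put $\bar A=\mathbb EA$. In these coordinates, the covariance formula of Du et al. (2026, Section 4.1) reads
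$$E^{1/2}\Xi E^{1/2}=\bar A^{-1}\,\mathbb E[AE^{1/2}\Omega E^{1/2}A^\top]\,\bar A^{-\top}.$$
We use it to define $\Xi$ for every linear solver, and we set
$$\mathcal L=\big\|\bar A^{-1}\,\mathbb E[(A-\bar A)(A-\bar A)^\top]\,\bar A^{-\top}\big\|,$$
with $\mathcal L=\infty$ if this is undefined. Then
$$\|E^{1/2}(\Xi-\Omega)E^{1/2}\|\le\mathcal L\,\|E^{1/2}\Omega E^{1/2}\|,$$
with equality when $\Omega=E^{-1}$. Equality thus holds for a well-specified model with the metric $E=B$. Passing to the Euclidean ratio in (2) changes the bounds by at most the condition number of $E$. Let $\mathcal L_\tau(\mu,\nu)$ be the infimum over linear solvers of the supremum of $\mathcal L$ over $\mathcal I(\mu,\nu)$.

• **Two linear solvers.** GAS takes $\alpha=h/(1+h)$ and $\gamma=(\mu\nu)^{-1/2}$, and starts from $z=v=0$. It repeatedly queries $y=(1-\alpha)z+\alpha v$ and updates
$$z\leftarrow y-\omega,\qquad v\leftarrow(1-h)v+hy-\gamma\omega .$$
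It outputs $z$. Our second solver imitates Chebyshev iteration. It introduces the right-hand side gradually, so that the large eigenvalues of $Z$ generate little noise.

> **Algorithm 1 (ramped solver).** Set $m=\lceil\tau^{5/6}\nu^{1/6}\rceil$, vectors $w=v=0$, and scalars $a=b=0$. For $j=0,\dots,\tau-1$:
>
> 1. Set $y=w+v$ and $a\leftarrow a+b+\mathbf 1_{\{j<m\}}/m$.
> 2. Query $y/a$ and receive $\omega$.
> 3. Set $w\leftarrow y-a\omega$, $\ v\leftarrow v+(\mu y-a\omega)/\nu$, and $b\leftarrow b+\mu a/\nu$.
>
> Output $w/a$.

**Remark (Comparison to prior work).** Lower bounds of accelerated order are known for coordinate and finite-sum methods (Lee and Sidford, 2013; Woodworth and Srebro, 2016; Lan and Zhou, 2018). They leave a constant factor open in the exponent. Kidambi et al. (2018) and Morwani et al. (2026) bound particular families of stochastic momentum methods, also up to constants.

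Exact constants are known for deterministic oracles (Nemirovsky, 1992; Drori and Taylor, 2022; Taylor and Drori, 2023). Pedregosa and Scieur (2020) and Lacotte and Pilanci (2020) derive optimal methods from Marchenko–Pastur-type orthogonal polynomials when one operator is applied repeatedly. Here the operator is redrawn at every step, and the resulting noise sets the limit. To our knowledge, the sharp constant was not known for such an oracle.

Our proofs borrow four ideas:

- The corrected potential in Theorem 1 follows the triple momentum method (Van Scoy et al., 2018) and Taylor and Drori (2023).
- The reduction by random rotation follows Simchowitz et al. (2018) and Chewi et al. (2023).
- Renewal equations and generating functions for sampling noise appear in Paquette and Paquette (2021) and Yarotsky and Velikanov (2024).
- That causal feedback preserves determinants is classical in information theory (Cover and Pombra, 1989).

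## 3 Convergence Guarantees

**Theorem 1 (Doubled exponent for GAS).** Suppose $\epsilon=(\mu\nu)^{1/6}\le1/3$, and put $\bar\rho=1-(2-5\epsilon)\sqrt{\mu/\nu}$. On $\mathcal I(\mu,\nu)$, GAS satisfies
$$\mathbb E\|\hat\Delta-\Delta\|_E^2\le2\epsilon^{-2}\bar\rho^{\,\tau}\|\Delta\|_E^2 .$$
It also satisfies $\mathcal L\le8\bar\rho^{\,\tau}/\mu$ whenever the right side is at most $1$.

The factor $\bar\rho$ improves on (1) and (2) once $\epsilon<1/5$. The prefactors matter when $\tau$ is of order $1/h$, and Algorithm 1 removes them in that range.

**Theorem 2 (Error of the ramped solver).** Suppose $\tau\ge64\nu$, and put $h'=2\operatorname{arsinh}(h/2)$. On $\mathcal I(\mu,\nu)$, Algorithm 1 satisfies
$$\big(\mathbb E\|\hat\Delta-\Delta\|_E^2\big)^{1/2}\le\frac{1+5(\nu/\tau)^{1/6}e^{2h\tau}}{\cosh((\tau-m)h')}\,\|\Delta\|_E .$$

## 4 Lower Bounds and Exact Rates

### 4.1 The optimal rate for Wishart Hessians

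Let $B=E=X^\top X/N$, where $X\in\mathbb R^{N\times d}$ is standard Gaussian, and let $S\in\mathbb R^{d\times s}$ be standard Gaussian. Let $B^{1/2}\Delta$ be an independent uniform unit vector. We fix $\tau\ge1$ and let $d\to\infty$ with $s/d\to\phi$ and $d/N\to c$, where $\phi,c\in(0,1)$. Put
$$\rho=\frac{1-\phi}{1-c\phi}.$$

**Theorem 3 (Exact rate).** There are positive constants $c_0,C_0$, depending only on $(\phi,c)$, for which the following hold.

**(a)** Every black-box or span solver has $\|\hat\Delta-\Delta\|_B^2\ge c_0\rho^\tau/\tau$ with probability tending to one.

**(b)** For almost every sequence of Hessians and all linear solvers, $\liminf_{d\to\infty}\mathcal L\ge c_0\rho^\tau/\tau$.

**(c)** Start from $y_0=z_0=0$, let $\omega_j$ be the answer at $y_j$, and set
$$z_{j+1}=y_j-\omega_j,\qquad y_{j+1}=y_j-\phi\,\omega_j+\rho\,(z_{j+1}-z_j). \tag{4}$$
Then $\|y_\tau-\Delta\|_B^2\le C_0\tau\rho^\tau$ with probability tending to one.

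So neither memory, adaptivity nor nonlinearity improves the rate of the two-line recursion (4). Part (b) applies, for example, to $F(x;\xi)=\frac12x^\top Bx-\xi^\top x$ with $\xi\sim\mathcal N(0,B)$, where $\Omega=B^{-1}$.

### 4.2 Minimax error and minimax efficiency loss

**Theorem 4 (Limit on the exponent).** If $\nu>3$, there is $c_1=c_1(\mu,\nu)>0$ such that, for all $\tau\ge1$,
$$\min\{\mathcal E_\tau(\mu,\nu),\ \mathcal L_\tau(\mu,\nu)\}\ \ge\ \frac{c_1}{\tau}\Big(1-\sqrt{\tfrac{\mu}{\nu-2}}\Big)^{2\tau}.$$

• **Comparison with GAS.** By Theorems 1 and 4, both minimax quantities decay with exponent $(2+o(1))\sqrt{\mu/\nu}$ per step as $\nu\to\infty$ and $\mu\nu\to0$. GAS attains this exponent.

**Theorem 5 (Minimax error curve).** If $\nu\to\infty$, $\mu\nu\to0$ and $\tau\sqrt{\mu/\nu}\to T\in(0,\infty)$, then
$$\mathcal E_\tau(\mu,\nu)\longrightarrow\operatorname{sech}^2T .$$

• **Comparison with Chebyshev iteration.** The same limit describes $\tau/\nu$ Chebyshev steps at condition number $4/(\mu\nu)$. In the worst case, $\nu$ sketching steps are therefore worth one exact matrix–vector product at that condition number.

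**Remark (Scope).** The hard instances grow with $\tau$, so the lower bounds concern guarantees that are uniform in $d$. Some such restriction is necessary, because a span solver can be exact once its answers span $\mathbb R^d$. Methods that use the entries of $B$ to form new directions lie outside the model. Wang, Ye and Na (2026) remove the covariance gap by averaging gradients across outer iterations. This changes the formula for $\Xi$, so the bound on $\mathcal L_\tau$ does not describe their estimator. The bounds on $\mathcal E_\tau$ still apply to their inner solver.

## 5 Conclusion

For ill-conditioned systems and large $\nu$, the exponent in the trade-off of Du et al. (2026) can be improved by a factor of exactly two, and the improvement needs no change to their method. At fixed $\nu$, our bounds leave the gap between $\nu$ and $\nu-2$. We also leave open the sharp constant for sketches consisting of a single vector.

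# Appendix

In Appendices B and C, vectors are multiplied by $E^{1/2}$. The initial error is then $u=-E^{1/2}\Delta$, and we take $\|u\|=1$. A query with error $e$ receives the answer $Pe$.

## A Preparation Lemmas

For matrix sequences, write $X\simeq Y$ if $a^\top(X-Y)b\to0$ in probability for all deterministic sequences of unit vectors $a,b$. This convergence is automatically uniform in $a,b$. It therefore extends to independent random vectors whose norms are bounded in probability.

**Lemma A.1 (Bai and Silverstein, 2010, Chapters 3 and 5).** For the Wishart matrices of Section 4.1, the spectral distribution converges almost surely to the Marchenko–Pastur law $\mathsf{MP}$. The extreme eigenvalues converge almost surely to $b_\pm=(1\pm\sqrt c)^2$. The density of $\mathsf{MP}$ is proportional to $\sqrt{(b_+-b)(b-b_-)}/b$. For every $\phi\in(0,1)$, its Stieltjes equation gives
$$\int\frac{b}{b+\kappa}\,d\mathsf{MP}=\phi\qquad\text{for}\qquad\kappa=\frac{(1-\phi)(1-c\phi)}{\phi}. \tag{5}$$

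**Lemma A.2 (LeJeune et al., 2024, Theorem 4.1(ii), without regularization).** Let $D$ be deterministic and symmetric, with spectrum in a fixed compact subset of $(0,\infty)$. Let $S$ be standard Gaussian with $s/d\to\phi\in(0,1)$. If $\kappa_d>0$ solves $\operatorname{tr}[D(D+\kappa_dI)^{-1}]=s$, then
$$S(S^\top DS)^{-1}S^\top\simeq(D+\kappa_dI)^{-1}.$$

The next two lemmas are proved in Appendix D. The first drives all our lower bounds.

**Lemma A.3 (Determinant bounds).** Let $L$ be a real nilpotent $\tau\times\tau$ matrix, and put $G=\sum_{k\ge0}L^k(L^k)^\top$. For $w\in\mathbb C$ with $|w|^2=1+\eta>1$, put $\Gamma_w=(I-wL)G(I-wL)^*$. Then $\det\Gamma_w=\det G$, and the following hold.

**(a)** If $p\in(0,1)$ and $\operatorname{tr}\Gamma_w\le\tau/(1-p)$, then
$$\lambda_{\min}(\Gamma_w)\ge\frac{\eta}{e(1+\eta)}\Big(1-\frac{p\eta}{1+\eta}\Big)^\tau .$$

**(b)** For $0<\eta\le1$,
$$\sum_{k\ge0}(1+\eta)^kL^k(L^k)^\top\preceq4\eta^{-2}(\det G)^\eta\,G .$$

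**Lemma A.4 (Random rotation).** Let $B=E=VDV^\top$, $g=Vg'$ and $S_j=VS_j'$, where $D$ is deterministic and $V$ is Haar orthogonal and independent of $(g',(S'_j))$. Let $d>2\tau$. Run a black-box solver with queries $y_0,\dots,y_{\tau-1}$ and output $y_\tau$. On an extended probability space there are independent standard Gaussian vectors $n_0,\dots,n_\tau$, independent of $(g',(S_j'))$, such that
$$V^\top y_j\in\operatorname{span}(n_0,\dots,n_j,\ V^\top\omega_0,\dots,V^\top\omega_{j-1}),\qquad0\le j\le\tau .$$

## B Proofs in Section 3

### B.1 Proof of Theorem 1

Let $z,v,y$ denote errors, and put $w=(1-h)v+hy=\alpha z+(1-\alpha)v$. Then
$$z^+=y-Py,\qquad v^+=w-\gamma Py,\qquad y-hw=(1-h)z,\qquad w-hy=(1-h)v .$$
Let $J=\mu Z^{-1}$, so that $\mu I\preceq J\preceq I$, and let $\eta=1-\epsilon^2$. Define
$$\Phi=\|z\|^2-\eta\|z\|_J^2+\|v\|_J^2\ \ge\ \epsilon^2\|z\|^2+\|v\|_J^2 .$$
Conditionally on the past, (3) gives
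$$\begin{aligned}
\mathbb E\|z^+\|^2&=\|y\|^2-\|y\|_Z^2,\\
\mathbb E\|z^+\|_J^2&\ge\|y\|_J^2-2\mu\|y\|^2,\\
\mathbb E\|v^+\|_J^2&\le\|w\|_J^2-2h\langle w,y\rangle+\|y\|_Z^2 .
\end{aligned}$$
Hence
$$\mathbb E\Phi^+\le\big[\|y\|^2-2h\langle w,y\rangle+\|w\|_J^2-\eta\|y\|_J^2\big]+2\eta\mu\|y\|^2. \tag{6}$$

In an eigendirection of $J$ with eigenvalue $t\in[0,1]$, the bracket and $\Phi$ become
$$F_t=y^2-2hwy+t(w^2-\eta y^2),\qquad\Phi_t=z^2+t(v^2-\eta z^2).$$
At $t=0$ we have $F_0\le(y-hw)^2=(1-h)^2\Phi_0$. At $t=1$ we have $F_1\le\epsilon^2y^2+(1-h)^2v^2$ and $\Phi_1=\epsilon^2z^2+v^2$. Since $1-h\le1-\alpha$, the triangle inequality gives $\sqrt{F_1}\le(1-\alpha+\epsilon\alpha)\sqrt{\Phi_1}$. Both $F_t$ and $\Phi_t$ are affine in $t$, so the bracket is at most
$$(1-\alpha+\epsilon\alpha)^2\Phi\le(1-2h+2\epsilon h+3h^2)\Phi\le(1-2h+3\epsilon h)\Phi .$$
The last step uses $h\le\epsilon^3$.

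Next, $\|y\|\le\|z\|+\|v\|_J$, so $\|y\|^2\le(1+\epsilon^{-2})\Phi$. The last term in (6) is therefore at most $2\mu\epsilon^{-2}\Phi=2\epsilon h\Phi$. Thus $\mathbb E\Phi^+\le\bar\rho\,\Phi$ from every state. Initially $\Phi\le2$, which proves the first claim.

For the second claim we bound the transpose of $K=I-A$. Put $k=(1-h)/(1+h)$. In the coordinates $\big(\frac{z+v}2,\frac{z-v}2\big)$, step $j$ applies
$$M_j=\begin{pmatrix}1&0\\0&k\end{pmatrix}\otimes I-\frac12\begin{pmatrix}1+\gamma\\1-\gamma\end{pmatrix}\begin{pmatrix}1&k\end{pmatrix}\otimes P_j,$$
and $K=(I\ \ I)\,M_{\tau-1}\cdots M_0\,(I\ \ 0)^\top$. Let $\chi=\frac{\gamma-1}{k(\gamma+1)}$. Since $h\le1/\gamma<1$, we have $0<\chi\le1$. The matrix $M_j\operatorname{diag}(I,-\chi I)$ is symmetric, so
$$K^\top=(I\ \ 0)\,M_0\cdots M_{\tau-1}\,(I\ \ {-\chi I})^\top .$$

For a unit vector $x$, it follows that $K^\top x$ has the law of $(z_\tau+v_\tau)/2$ started from $z_0=(1-\chi)x$ and $v_0=(1+\chi)x$. This initial state has $\Phi\le4$, and every state has $\Phi\ge\mu(\|z\|^2+\|v\|^2)$. Hence $\|\mathbb E[KK^\top]\|\le2\bar\rho^{\,\tau}/\mu$. If this is at most $1/4$, then $\|\mathbb EK\|\le1/2$ and $\|\bar A^{-1}\|\le2$. Therefore $\mathcal L\le8\bar\rho^{\,\tau}/\mu$. ∎

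### B.2 Proof of Theorem 2

Replace $(w,v)$ by $E^{1/2}(w-a\Delta,\,v-b\Delta)$, and call this pair $X_j$ after $j$ steps. Then $X_0=0$ and
$$X_{j+1}=\mathcal M(P_j)\big(X_j+\mathbf 1_{\{j<m\}}(u/m,0)\big),$$
where
$$\mathcal M(P)(w,v)=\big(y-Py,\ v+(\mu y-Py)/\nu\big),\qquad y=w+v .$$
The output error is $w_\tau/a$.

Use the norm $\|X\|_*^2=\mathbb E[\|w\|^2+\nu\|v\|_{Z^{-1}}^2]$. If the term $\mu y/\nu$ is omitted, (3) bounds the squared norm after one step by the expectation of
$$\|y\|^2-2\langle v,y\rangle+\nu\|v\|^2_{Z^{-1}}\le\|w\|^2+\nu\|v\|^2_{Z^{-1}} .$$
The omitted term has norm at most $h(\mathbb E\|y\|^2)^{1/2}\le2h\|X\|_*$. So up to $\tau$ fresh steps multiply the norm by at most $e^{2h\tau}$.

Put $\epsilon=(\nu/\tau)^{1/6}\le1/2$ and $\lambda_0=\epsilon^2/\tau$. By linearity we may treat separately the parts of $u$ above and below $\lambda_0$ in the spectrum of $Z$.

• **Eigenvalues above $\lambda_0$.** The state $X_j+\mathbf 1_{\{j<m\}}(0,u/m)$ starts at $(0,u/m)$. It follows the homogeneous recursion, except that $(0,u/m)$ is subtracted at time $m$. Thus
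$$\|X_\tau\|_*\le2e^{2h\tau}\sqrt{\nu/\lambda_0}\,/m\le2\epsilon e^{2h\tau}.$$

• **Eigenvalues in $[\mu,\lambda_0]$.** The mean $\bar X_j$ follows the recursion with $Z$ in place of $P_j$. At an eigenvalue $\lambda$, put $k=(\lambda-\mu)/\nu$. Since $(1-\lambda)^2+k\le1$, the map $\mathcal M(\lambda)$ does not increase $kw^2+v^2$. The first coordinate of $\mathcal M(\lambda)^i(1,0)$ therefore has modulus at most $1$; the case $k=0$ follows by continuity. Consequently $\|\bar w_j\|\le1$, and $\bar y_j=(I-Z)^{-1}\bar w_{j+1}$ has norm at most $2$.

With $\zeta_j=(P_j-Z)\bar y_j$,
$$X_\tau-\bar X_\tau=-\sum_{j<\tau}\mathcal M(P_{\tau-1})\cdots\mathcal M(P_{j+1})(\zeta_j,\zeta_j/\nu).$$
Any two summands are orthogonal, as one sees by averaging over the sketch with the smaller index. By (3), $\|(\zeta_j,\zeta_j/\nu)\|_*^2\le2\|\bar y_j\|_Z^2\le8\lambda_0$. Hence $\|X_\tau-\bar X_\tau\|_*\le\sqrt8\,\epsilon e^{2h\tau}$.

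The two parts together give $(\mathbb E\|w_\tau\|^2)^{1/2}\le1+5\epsilon e^{2h\tau}$.

Finally, $a$ is the average of $\psi_{\tau-m+1},\dots,\psi_\tau$, where $\psi_i$ is the first coordinate of $\mathcal M(0)^i(1,0)$. We have $\psi_0=\psi_1=1$ and $\psi_{i+1}=(2+h^2)\psi_i-\psi_{i-1}$. So, for $i\ge1$,
$$\psi_i=\frac{\cosh((i-\frac12)h')}{\cosh(h'/2)}\ge\cosh((i-1)h').$$
Thus $a\ge\cosh((\tau-m)h')$. ∎

## C Proofs in Section 4

Write $B=VDV^\top$ with $V$ Haar and $D$ diagonal. We condition on a sequence $D$ satisfying Lemma A.1 and work in the eigenbasis. Then $P=D^{1/2}S(S^\top DS)^{-1}S^\top D^{1/2}$ with $S$ standard Gaussian. With $\kappa$ from (5), put
$$\Lambda=D(D+\kappa I)^{-1},\qquad p=\frac{\phi}{\phi+\rho}=\frac{\phi(1-c\phi)}{1-c\phi^2},\qquad\theta=\rho\sqrt c,\qquad\ell=\frac{p^2}{\phi}.$$
Note that $\phi/(1+\phi)<p<\phi$. The extreme eigenvalues of $\Lambda$ converge to $\lambda_\pm=b_\pm/(b_\pm+\kappa)$. Substitution gives
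$$\lambda_\pm=\phi\Big(\frac{1\pm\sqrt c}{1\pm\phi\sqrt c}\Big)^2=\ell(1\pm\theta)^2,\qquad\rho=1-p(1-\theta^2)=\frac{(1-\sqrt{\phi\lambda_-})^2}{1-\lambda_-}. \tag{7}$$

Parametrize $[\lambda_-,\lambda_+]$ by $\lambda=\ell(1+\theta^2-2\theta x)$ with $x\in[-1,1]$. We use three probability measures on this interval:
$$dW=\tfrac2\pi\sqrt{1-x^2}\,dx,\qquad dM=\frac{\ell}{\lambda}\,dW,\qquad dQ\propto\frac{dW}{1-\lambda}.$$
The Chebyshev polynomials of the second kind $U_k(x)$ are orthonormal for $W$. They satisfy $|U_k|\le k+1$ and $\sum_kU_k(x)t^k=(1-2xt+t^2)^{-1}$. It follows that $\int U_k\,dM=\theta^k$, and then that
$$\int U_kU_l\,dM=\sum_{i=0}^{\min(k,l)}\theta^{k+l-2i}.$$
Hence the polynomials $U_k-\theta U_{k-1}$, with $U_{-1}=0$, are orthonormal for $M$.

**Lemma C.1 (Moments of one sketch).** We have $\frac{1-\lambda}{\lambda}dQ=\frac{1-p}{p}dM$. For continuous $f$ on $(0,1)$,
$$P\simeq\Lambda,\qquad Pf(\Lambda)P\simeq\Lambda^2f(\Lambda)+\Big(\int f\,dQ\Big)\Lambda(I-\Lambda). \tag{8}$$
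The best constants in (3) converge to $\lambda_-$ and to $1+(1-\lambda_-)/p$, respectively. The second limit is less than $2+1/\phi$.

### C.1 The limit model

Let $u$ be independent of the sketches, and suppose its spectral measure for $\Lambda$ converges in probability to a measure $\pi$. This covers the uniform unit vector of Section 4.1. Put $u_i=D^{1/2}n_i/\sqrt d$ for the Gaussian vectors of Lemma A.4. Their spectral measures converge to the image $\pi'$ of $b\,d\mathsf{MP}$ under $b\mapsto b/(b+\kappa)$. Call $u,u_0,\dots,u_\tau$ the *seeds*. A *word* is a seed multiplied by $P_{j_k}\cdots P_{j_1}$, where $k\ge0$ and $0\le j_1<\dots<j_k<\tau$.

Define Hilbert spaces
$$\mathcal H_0=L^2(\pi)\oplus L^2(\pi')^{\tau+1},\qquad\mathcal H_{j+1}=\mathcal H_j\oplus\big(\mathcal H_j\otimes L^2(Q)\big).$$
Represent the seeds by the constant function $1$ in the successive summands of $\mathcal H_0$. Let $\Lambda$ act as multiplication by $\lambda$ on $\mathcal H_0$, and on the last factor $L^2(Q)$ of each new summand. Represent $P_j$ on $\mathcal H_j$ by
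$$P_je=\Lambda e\ \oplus\ \big(\sqrt{\Lambda(I-\Lambda)}\,e\otimes1\big).$$

**Lemma C.2 (Transfer).** The words are linearly independent in the limit model, and their Gram matrix in $\mathbb R^d$ converges in probability to their Gram matrix there. Consequently, the norms of corresponding linear combinations agree up to a factor $1+o_p(1)$, uniformly in the coefficients.

Lemmas C.1 and C.2 are proved in Appendix D. Now consider the recursion
$$e_j=b_ju+\tilde u_j-\sum_{i<j}C_{ji}\omega_i,\qquad\omega_j=P_je_j,\qquad z=\sum_{j<\tau}a_j\omega_j, \tag{9}$$
where $C$ is strictly lower triangular and $\tilde u_j\in\operatorname{span}(u_0,\dots,u_\tau)$. Every span solver has this form with all $b_j=1$ and with final error $u+\tilde u_\tau-z$. By Lemma A.4, so does every black-box solver. The coefficients are random, but Lemma C.2 is uniform in them. It therefore suffices to prove bounds in the limit model that hold for all coefficients.

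Let $r(\lambda)$ be the component of $z$ in $L^2(\pi)$. Let $\mathcal V$ be the squared norm of its component orthogonal to $\mathcal H_0$. Then
$$\|u+\tilde u_\tau-z\|^2\ge\int(1-r)^2d\pi+\mathcal V. \tag{10}$$

Suppose all $b_j\ne0$. By linear independence, $\sigma_j^2=\langle e_j,\Lambda(I-\Lambda)e_j\rangle$ is positive. Divide $e_j$ and $\omega_j$ by $\sigma_j$. This gives a recursion of the form (9) with the same $z$, with $b_j$ replaced by $b_j/\sigma_j$, and with all $\sigma_j=1$.

Now $\omega_j=\Lambda e_j+\zeta_j$, where the unit vector $\zeta_j$ generates under $\Lambda$ a copy $\mathcal C_j$ of $L^2(Q)$. The spaces $\mathcal H_0,\mathcal C_0,\dots,\mathcal C_{\tau-1}$ are mutually orthogonal and invariant under $\Lambda$. Put $R(\lambda)=(I+\lambda C)^{-1}$. Solving (9) shows that $\omega_j$ has component $R_{ji}(\lambda)$ in $\mathcal C_i$, and that $e_j$ has component $(R(\lambda)b)_j$ in $L^2(\pi)$. Thus
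$$r=\lambda\,a^\top Rb,\qquad\mathcal V=\int\|R^\top a\|^2dQ,\qquad\int\lambda(1-\lambda)\|Rb\|^2d\pi\le\tau. \tag{11}$$

Let $H=\int RR^\top dM$. By Lemma C.1,
$$\langle\omega_j,(\Lambda^{-1}-I)\omega_j\rangle=1+\frac{1-p}p=\frac1p .$$
The components in the spaces $\mathcal C_i$ contribute $\frac{1-p}pH_{jj}$ to this nonnegative form. Hence
$$\operatorname{tr}H\le\frac{\tau}{1-p}. \tag{12}$$

Formal inversion of a power series gives a strictly lower triangular $L$, polynomial in $C$, with
$$C=\ell^{-1}L(\theta I-L)^{-1}(I-\theta L)^{-1}.$$
Substituting $\lambda=\ell(1+\theta^2-2\theta x)$ yields
$$\begin{aligned}
R(\lambda)&=(I-L/\theta)(I-\theta L)\sum_kU_k(x)L^k\\
&=(I-L/\theta)\sum_k\big(U_k(x)-\theta U_{k-1}(x)\big)L^k .
\end{aligned}\tag{13}$$
By orthonormality, $H=\Gamma_{1/\theta}$ in the notation of Lemma A.3. Lemma A.3(a), (7), (12) and the arithmetic–geometric mean inequality now give
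$$\lambda_{\min}(H)\ge e^{-1}(1-\theta^2)\rho^\tau,\qquad\det G=\det H\le(1-\phi)^{-\tau}. \tag{14}$$

### C.2 Proof of Theorem 3

• **Proof of (a).** By (11), Lemma C.1 and Cauchy–Schwarz,
$$\mathcal V\ge\frac{(1-p)\lambda_-}{p}\,a^\top Ha,\qquad\int r^2d\pi\le\frac{\tau\lambda_+}{1-\lambda_+}\|a\|^2 .$$
So (14) gives a constant $c_2=c_2(\phi,c)\in(0,1]$ such that
$$\mathcal V\ge\delta\int r^2d\pi,\qquad\delta=c_2\rho^\tau/\tau. \tag{15}$$
Both sides are continuous in the original coefficients of (9), so (15) also holds when some $b_j$ vanish. Since $(1-r)^2+\delta r^2\ge\delta/(1+\delta)$, the right side of (10) is at least $\delta/2$. Lemma C.2 completes the proof.

• **Proof of (b).** Fix the Hessian. Let $a,C$ be the solver's coefficients and let $\mathbf P=\operatorname{diag}(P_0,\dots,P_{\tau-1})$. Suppressing Kronecker factors $I_d$,
$$A=a^\top(I+\mathbf PC)^{-1}\mathbf P\mathbf 1,\qquad A^\top=\mathbf 1^\top(I+\mathbf PC^\top)^{-1}\mathbf Pa .$$
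Thus $A^\top u$ is a vector $z$ of the form (9), with the sketches in reverse order and all $\tilde u_j=0$.

Take $u$ to be a bottom eigenvector of $D$, so that $\pi$ is the point mass at $\lambda_-$. Then $r$ is a scalar, and (15) gives $\|z\|^2\ge(1+\delta)r^2$ in the limit model.

Put $q=\bar A^\top u/\|\bar A^\top u\|$, a deterministic unit vector. By (8), a word with seed $u$ and $k$ projections has inner product $\lambda_-^k\,q^\top u+o_p(1)$ with $q$. In the limit model, the component of this word along $u$ is $\lambda_-^k$. Since the limiting Gram matrix is nonsingular, we get $q^\top z=r\,q^\top u+o_p(1)\|z\|$ uniformly in the coefficients. Hence
$$|q^\top A^\top u|\le\chi_d\|A^\top u\|$$
for random variables $\chi_d\in[0,1]$ that tend to $(1+\delta)^{-1/2}$ in probability. By Cauchy–Schwarz,
$$\|\bar A^\top u\|^2=\big(\mathbb E[q^\top A^\top u]\big)^2\le\mathbb E[\chi_d^2]\ \mathbb E\|A^\top u\|^2 .$$
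Therefore
$$1+\mathcal L\ \ge\ q^\top\bar A^{-1}\mathbb E[AA^\top]\bar A^{-\top}q=\frac{\mathbb E\|A^\top u\|^2}{\|\bar A^\top u\|^2}\ \ge\ 1+\delta-o(1).$$

• **Proof of (c).** Here we do not normalize the $\sigma_j$. Recursion (4) is (9) with $b_j=1$, $\tilde u_j=0$ and $C_{ji}=C_{j-i}$, where
$$C(t)=\sum_{l\ge1}C_lt^l=\frac{t(\phi+\rho-\rho t)}{(1-t)(1-\rho t)}.$$
By (7),
$$C(t)=\frac{L(t)}{\ell(\theta-L(t))(1-\theta L(t))}\qquad\text{for}\qquad L(t)=\frac{\theta pt}{1-(1-p)t}.$$
Since $\rho\ge1-p$, the function $L$ is analytic on the disc $|t|\le\rho^{-1/2}$. On the boundary circle, expanding and using $\rho=1-p+p\theta^2$ gives
$$1-|L(t)|^2=(1-p)\,|1-L(t)/\theta|^2>0 .$$
So $|L|<1$ on the closed disc, and (13) holds there for $R(t,\lambda)=(1+\lambda C(t))^{-1}=\sum_lR_l(\lambda)t^l$. By orthonormality, on the circle,
$$\int|R(t,\lambda)|^2dM=\frac{|1-L/\theta|^2}{1-|L|^2}=\frac1{1-p}.$$
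Put $k_l=\frac{1-p}{p}\int R_l^2\,dM$. Since $R_0=1$, Parseval's identity gives $\sum_{l\ge1}k_l\rho^{-l}=1$.

The component of $e_j$ in $L^2(\pi)$ is the $j$th coefficient of $R(t,\lambda)/(1-t)$. This function is analytic and bounded on the disc, uniformly in $\lambda$, because $L(1)=\theta$. The coefficient is therefore $O(\rho^{j/2})$. For $i<j$, the component of $e_j$ in $\mathcal C_i$ is $\sigma_iR_{j-i}/\lambda$. So for a constant $C_1=C_1(\phi,c)$,
$$\sigma_j^2\le C_1\rho^j+\sum_{l=1}^jk_l\sigma_{j-l}^2 .$$
Induction gives $\sigma_j^2\le C_1(j+1)\rho^j$. Finally $\|e_\tau\|^2\le\sigma_\tau^2/(\lambda_-(1-\lambda_+))$, and Lemma C.2 applies. ∎

### C.3 Proof of Theorem 4

Take $\phi=1/(\nu-2)$, so that $\mu<\phi<1$. As $c$ ranges over $(0,1)$, the edge $\lambda_-$ ranges over $(0,\phi)$. By (7), we can choose $\lambda_-$ slightly above $\mu$ while keeping $\rho\ge(1-\sqrt{\phi\mu})^2$. By Lemma C.1, all rotations of the instance lie in $\mathcal I(\mu,\nu)$ for large $d$. A supremum over instances is at least an average over rotations and right-hand sides, so Theorem 3(a) bounds $\mathcal E_\tau$. Theorem 3(b) bounds $\mathcal L_\tau$. ∎

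### C.4 Proof of Theorem 5

Since $\nu/\tau\sim\sqrt{\mu\nu}/T\to0$, Theorem 2 gives $\limsup\mathcal E_\tau\le\operatorname{sech}^2T$.

For the lower bound, take $\phi=1/(\nu-2)$ and choose $c$ so that $\lambda_-=(1+1/\nu)\mu$. As in C.3, the instances lie in $\mathcal I(\mu,\nu)$ for large $d$. For each $(\mu,\nu,\tau)$ we first let $d\to\infty$ and work in the limit model. Put $n=-\tau\log(1-\phi)$. Along the sequence in the theorem, (7) gives
$$c\to1,\qquad\lambda_+\sim4/\nu,\qquad\log(1/\theta)\sim\sqrt{\mu\nu},\qquad n\sim T/\sqrt{\mu\nu}\to\infty .$$
Fix $\eta\in(0,1]$ and let $k=\lceil(1+\eta)n\rceil$.

• **Choice of right-hand side.** Let $\lambda_0,\dots,\lambda_k$ be the extremal points on $[\lambda_-,\lambda_+]$ of the degree-$k$ Chebyshev polynomial of the first kind. Let $l_0,\dots,l_k$ be the Lagrange basis at these points. The numbers $l_i(0)$ alternate in sign, so interpolating that polynomial at $0$ gives
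$$\Theta:=\sum_i|l_i(0)|=\cosh\big(k\log(1/\theta)\big).$$
Let $\pi$ put mass $|l_i(0)|/\Theta$ at $\lambda_i$. It is the limiting spectral measure of a suitable combination of eigenvectors of $D$. Every polynomial $q$ of degree at most $k$ with $q(0)=1$ satisfies
$$1\le\Theta\int|q|\,d\pi\le\Theta\,\|q\|_{L^2(\pi)}. \tag{16}$$

• **The filter $r$ has essentially degree $k$.** Fix the queries in (9), with all $b_j=1$. Choose $a$ and $\tilde u_\tau$ to minimize the norm of the final error, and call the minimum $\varepsilon$. Each $e_j$ is a candidate for that error, so $\sigma_j^2\ge\lambda_-(1-\lambda_+)\varepsilon^2$. After normalization, $b_j=1/\sigma_j$. Since $\mathcal V\le\varepsilon^2$,
$$\|b\|^2\,\mathcal V\le\frac{\tau}{\lambda_-(1-\lambda_+)}. \tag{17}$$

By (13), $R(\lambda)^\top a=\sum_iU_i(x)q_i$, where $q_i=(L^i)^\top q_0$. Since $dQ\ge(1-\lambda_+)\,dW$,
$$q_0^\top Gq_0=\sum_i\|q_i\|^2=\int\|R^\top a\|^2dW\le\frac{\mathcal V}{1-\lambda_+}.$$
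Lemma A.3(b) and (14) therefore give
$$\sum_i(1+\eta)^i\|q_i\|^2\le\frac{4e^{\eta n}\,\mathcal V}{\eta^2(1-\lambda_+)}. \tag{18}$$

Split $r=\lambda\sum_iU_i(x)\,q_i^\top b$ as $r_0+r_1$, where $r_0$ contains the terms with $i<k$. Then $r_0$ has degree at most $k$ and $r_0(0)=0$. By Cauchy–Schwarz, (17) and (18),
$$\sup_{[\lambda_-,\lambda_+]}r_1^2\le\frac{4\tau\lambda_+^2e^{\eta n}}{\eta^2\lambda_-(1-\lambda_+)^2}\sum_{i\ge k}\frac{(i+1)^2}{(1+\eta)^i}.$$
Here $\tau\lambda_+^2/\lambda_-=O(n^3)$. The right side is thus $O\big(n^5e^{-n[(1+\eta)\log(1+\eta)-\eta]}\big)$, which tends to zero uniformly over solvers. Now (10) and (16) give
$$\varepsilon\ge\|1-r_0\|_{L^2(\pi)}-\sup|r_1|\ge\Theta^{-1}-o(1)\longrightarrow\operatorname{sech}((1+\eta)T).$$
Letting $\eta\downarrow0$ completes the proof. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma A.3

From $LGL^\top=G-I$, direct expansion gives
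$$\Gamma_w+\eta I=(\bar wI-L)G(\bar wI-L)^* .$$
Since $L$ is nilpotent, the eigenvalues $t_1\le\dots\le t_\tau$ of $\Gamma_w$ satisfy
$$\prod_it_i=\det G,\qquad\prod_i(t_i+\eta)=(1+\eta)^\tau\det G. \tag{19}$$

**(a)** Let $\psi(t)=\log(1+\eta/t)$ and $t_0=1/(1-p)$. The function $\psi$ is convex and decreasing, and $t_0\psi'(t_0)\ge-1$. Using its tangent at $t_0$ and $\sum_{i\ge2}t_i\le\tau t_0$, we get
$$\sum_{i\ge2}\psi(t_i)\ge(\tau-1)\psi(t_0)-1 .$$
By (19), $\sum_i\psi(t_i)=\tau\log(1+\eta)$. Hence
$$\eta/t_1\le e^{\psi(t_1)}\le e\,(1+\eta)^\tau\big(1+\eta(1-p)\big)^{1-\tau},$$
which implies the claim.

**(b)** The function $\chi(t)=(1+\eta)\log\frac{t+\eta}{1+\eta}-\log t$ is nonnegative, by concavity of the logarithm. By (19), $\sum_i\chi(t_i)=\eta\log\det G$. In particular $\chi(t_1)\le\eta\log\det G$, so
$$t_1^{-1}\le(1+1/\eta)^{1+\eta}(\det G)^\eta\le4\eta^{-2}(\det G)^\eta .$$
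The inequality $t_1I\preceq\Gamma_w$ then gives
$$(I-wL)^{-1}(I-wL)^{-*}\preceq4\eta^{-2}(\det G)^\eta\,G .$$
Averaging over the argument of $w$ proves (b). ∎

### D.2 Proof of Lemma A.4

Condition on $g'$, on the $S_j'$ and on the solver's internal randomness. We reveal $V$ gradually. Before step $j$, the history determines a subspace $\mathcal K_j$ containing all earlier queries and answers, together with the restriction of $V^\top$ to it. Inductively, $V$ is conditionally uniform among the orthogonal matrices consistent with that restriction. We start with $\mathcal K_0=\{0\}$.

The history determines $y_j$. Choose measurably a unit vector $x\perp\mathcal K_j$ with $y_j\in\mathcal K_j+\mathbb Rx$, and reveal $V^\top x$. This vector is uniform on the unit sphere of $(V^\top\mathcal K_j)^\perp$. Multiply it by an independent chi variable with $d-\dim\mathcal K_j$ degrees of freedom, and add an independent standard Gaussian vector in $V^\top\mathcal K_j$. The result $n_j$ is standard Gaussian given the history.

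Now $V^\top y_j$ is known. For $j<\tau$, so is $V^\top\omega_j$, which is the answer of the unrotated instance at $V^\top y_j$. Reveal its image under $V$, and put $\mathcal K_{j+1}=\mathcal K_j+\operatorname{span}(x,\omega_j)$. Each time we have conditioned only on the image of a known vector under $V$ or $V^\top$, so conditional uniformity persists. The span inclusion follows by induction. ∎

### D.3 Proof of Lemma C.1

Under $\mathsf{MP}$, the variable $\lambda=b/(b+\kappa)$ has density proportional to
$$\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{\lambda(1-\lambda)^2}.$$
So $Q$ is this law reweighted by $\lambda(1-\lambda)$. Differentiating (5) gives
$$\int\lambda(1-\lambda)\,d\mathsf{MP}=-\kappa\,\frac{d\phi}{d\kappa}=p(1-\phi).$$
Since $\int(1-\lambda)\,d\mathsf{MP}=1-\phi$, we get $\int\lambda^{-1}dQ=1/p$. The measure $\frac{1-\lambda}{\lambda}dQ$ is therefore a multiple of $M$ with mass $(1-p)/p$.

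Lemma A.2 gives $P\simeq\Lambda$. For the second equivalence, put $D_t=D(I+tf(\Lambda))$ for small $t$. Expanding in an orthonormal basis of the range of $P$,
$$D^{1/2}S(S^\top D_tS)^{-1}S^\top D^{1/2}=P-tPf(\Lambda)P+O(t^2).$$
By Lemma A.2, the left side is equivalent to $D(D_t+\kappa(t)I)^{-1}$, where
$$\int\frac{b(1+tf)}{b(1+tf)+\kappa(t)}\,d\mathsf{MP}=\phi .$$
Implicit differentiation gives $\kappa'(0)=\kappa\int f\,dQ$. Hence
$$D(D_t+\kappa(t)I)^{-1}=\Lambda-t\Big[\Lambda^2f(\Lambda)+\Big(\int f\,dQ\Big)\Lambda(I-\Lambda)\Big]+O(t^2).$$
Both remainders are bounded in operator norm, uniformly in $d$ and $S$. Letting $d\to\infty$ and then $t\to0$ proves (8).

The matrices in (8) are bounded, so the expectations of the differences tend to zero in operator norm. Taking $f=1/\lambda$ gives
$$Z=\Lambda+o(1),\qquad\mathbb E[PZ^{-1}P]=\Lambda+p^{-1}\Lambda(I-\Lambda)+o(1).$$
The stated limits follow, and $1/p<1+1/\phi$ gives the final inequality. ∎

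### D.4 Proof of Lemma C.2

We show by induction on $j$ that $a^\top f(\Lambda)b$ converges in probability to its value in the limit model, for all continuous $f$ and all words $a,b$ in $P_0,\dots,P_{j-1}$. For seeds, this follows from the assumption on $u$ and from Chebyshev's inequality for Gaussian linear and quadratic forms.

Such words are independent of $P_j$. So (8) gives
$$\begin{aligned}
a^\top f(\Lambda)P_jb&=a^\top f(\Lambda)\Lambda b+o_p(1),\\
(P_ja)^\top f(\Lambda)P_jb&=a^\top\Big[\Lambda^2f(\Lambda)+\Big(\int f\,dQ\Big)\Lambda(I-\Lambda)\Big]b+o_p(1).
\end{aligned}$$
These identities hold exactly in the limit model, which completes the induction.

For linear independence, suppose $e+P_je'=0$ with $e,e'\in\mathcal H_j$. The component in the new summand forces $\sqrt{\Lambda(I-\Lambda)}\,e'=0$. Hence $e'=0$, and then $e=0$. Induction reduces the claim to the seeds, which are orthogonal. The limiting Gram matrix is thus positive definite and of fixed size, which gives the uniform comparison of norms. ∎
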